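# Regret-Matching With Diffusion Cooperation in Social Networks: A Short Convergence Proof and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main theorem of Namvar Gharehshiran, Hoiles and Krishnamurthy on regret-matching with diffusion cooperation. That theorem has two parts: the agents' regrets become small, and their empirical play approaches the set of correlated equilibria. We prove the first part in full, with an exponential probability bound, by a short discrete-time argument built on one matrix identity. The second part is false as stated. We give a symmetric game with two agents and two actions in which long-run play stays a fixed distance from the correlated equilibria, however small the exploration. The short argument yields a corrected second part, whose extra error term is sharp up to a factor of four for weak coupling. It also yields the original conclusion, without symmetry of the game, when neighbors exchange only the positive parts of their regrets.

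**Index Terms.** Regret-matching, correlated equilibrium, diffusion cooperation, stochastic approximation.

## I. Introduction

Regret-matching explains how agents who see only their own payoffs can come to play an equilibrium [2], [3]. In a social network, agents with the same incentives can also pool their experience. Namvar Gharehshiran, Hoiles and Krishnamurthy [1] model this by letting neighbors average their regrets, as in diffusion adaptation [4]. Their main theorem [1, Theorem 4.1] claims that (i) the regrets become small and (ii) the network approaches the set of correlated equilibria.

### A. Main Ideas and Organization

Sec. II and Sec. III describe the game and the algorithm. Sec. IV states two results.

*1) A short convergence proof:* Can convergence be read directly from the recursion? Averaging with neighbors cannot increase the norm of the positive regrets. A matrix identity shows that the remaining drift of the squared norm telescopes, up to noise and the cost of exploration. This proves claim (i) with no limit process, differential inclusion, invariant measure or division of time into blocks. The complete proof is in Appendix A.

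*2) The limits of equilibrium learning:* Do small regrets imply equilibrium play? Under averaging they do not, because a neighbor's negative regret can cancel an agent's own positive regret. Claim (ii) is therefore false, and no proof of the theorem exactly as stated can exist. We prove two corrected versions in Appendix A and verify a counterexample in Appendix B.

The revealed preference tests in [1] are independent of this theorem and are not considered here.

### B. Literature

*Regret-matching:* The procedure and its payoff-based version are due to Hart and Mas-Colell [2], [3]; see also Cahn [5]. Their analysis uses Blackwell's quadratic potential [6] and compares play over long blocks with a frozen Markov chain. Benaïm, Hofbauer and Sorin [7] treat no-regret procedures through differential inclusions.

The closest work is the proof sketch in [1], which has three steps. Weak convergence to a differential inclusion is referred to [8, Appendix B]. A Lyapunov stability proof is omitted. An equivalence between small regrets and equilibrium play is referred to a similar argument in [9]. This last equivalence fails under diffusion.

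*Tools:* We keep Blackwell's potential, and the observation from [2] that its drift is a one-step difference of the action chain. Removing Markov noise through a Poisson equation is classical [10]; see [11] for slowly varying chains in games. The simplification here is that the required equation has an explicit solution. The counterexample compares entrance and exit times in the manner of Freidlin and Wentzell [12]. Discarding negative regrets is familiar from regret-matching$^+$ [13], although we clip only the exchanged regrets and not the stored ones.

## II. Non-Cooperative Games Over a Network

### A. Game and Network Model

Agents $k=1,\dots,K$ choose actions in $\mathcal A=\{1,\dots,A\}$. At the profile $\mathbf a=(a^k,\mathbf a^{-k})$, agent $k$ receives $u^k(\mathbf a)$. Put
$$U=\max_{k,\mathbf a}|u^k(\mathbf a)|,\qquad \Delta=\max_k\,(\max u^k-\min u^k).$$
The game is *symmetric* if $u^k(\mathbf a)=u(a^k,\mathbf a^{-k})$ for a single function $u$. This is assumed in [1], but Theorem 4.1 below does not need it.

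The network is given by a symmetric $K\times K$ matrix $C=[c_{kl}]$ with zero row sums, $|c_{kl}|\le1$, and $c_{kl}\ge0$ for $k\ne l$. Agents $k\neq l$ are neighbors when $c_{kl}>0$. The *coupling strength* is $\gamma=\max_k|c_{kk}|\le 1$. For a step-size $0<\varepsilon<1$, the weight matrix $W=I+\varepsilon C$ is doubly stochastic.

We work with arrays $R=(R^k_{ij})$ indexed by an agent and two actions. The matrices $C$ and $W$ act on the agent index. Inequalities and positive parts $R^+$ are entrywise. We write $|R|$ for the largest absolute entry, $\|R\|$ for the Euclidean norm, and a dot for the inner product.

### B. Correlated Equilibrium

The gain to agent $k$ from replacing action $i$ by $j$ is
$$G^k_{ij}(\mathbf a)=\mathbf 1\{a^k=i\}\,\big[u^k(j,\mathbf a^{-k})-u^k(\mathbf a)\big].$$
For a distribution $\pi$ on profiles, let $G(\pi)=\sum_{\mathbf a}\pi(\mathbf a)G(\mathbf a)$. The set of *correlated $\rho$-equilibria* is
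$$\mathcal Q_\rho=\{\pi: G(\pi)\le\rho\}.$$
The tolerance $\rho$ is denoted by $\epsilon$ in [1].

## III. Regret-Based Learning With Diffusion

### A. Decision Strategy

Fix an exploration parameter $0<\delta<1$ and inertia parameters $\mu^k>A\Delta$. Given an array $R$, let $S^k_R$ be the stochastic $A\times A$ matrix with off-diagonal entries
$$S^k_R(i,j)=\min\{(R^k_{ij})^+/\mu^k,\ 1/A\}.$$
Let $J$ be the $A\times A$ matrix with all entries $1/A$, and set
$$P^k_R=(1-\delta)S^k_R+\delta J. \tag{1}$$

### B. Regret Update and Fusion

**Algorithm 1.** Start from $R_0=0$ and uniform strategies $p^k_0$. For $n=0,1,\dots$, repeat the following steps.

*Step 1.* The agents draw their actions $a^k_n\sim p^k_n$ independently given the past. For $n\ge1$, $p^k_n=P^k_{R_n}(a^k_{n-1},\cdot)$.

*Step 2.* From their realized payoffs they form the array
$$(F_n)^k_{ij}=u^k(\mathbf a_n)\Big[\frac{p^k_n(i)}{p^k_n(j)}\mathbf 1\{a^k_n=j\}-\mathbf 1\{a^k_n=i\}\Big].$$

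*Step 3.* They fuse and update their regrets:
$$\bar R_n=R_n+\varepsilon C\,\theta(R_n),\qquad R_{n+1}=(1-\varepsilon)\bar R_n+\varepsilon F_n. \tag{2}$$

We consider two fusion rules. *Linear fusion*, $\theta(R)=R$, gives $\bar R_n=WR_n$ and is the algorithm of [1]. *Positive fusion*, $\theta(R)=R^+$, is our modification.

*Remark 3.1:* Linear fusion follows [1, Eqs. (6), (7), (10)]. As printed, [1, Eq. (11)] averages the previous fused regrets, which would then never depend on any payoff. We read it as a misprint for [1, Eq. (6)].

## IV. Emergence of Equilibrium Behavior

### A. Global Behavior

Let $\mathbf e_{\mathbf a}$ be the point mass at $\mathbf a$. The global behavior is the discounted empirical distribution
$$\mathbf z_1=\mathbf e_{\mathbf a_1},\qquad \mathbf z_n=(1-\varepsilon)\mathbf z_{n-1}+\varepsilon\,\mathbf e_{\mathbf a_n}.$$
Write $R^{k,\varepsilon}(t)=R^k_{\lfloor t/\varepsilon\rfloor}$ and $\mathbf z^\varepsilon(t)=\mathbf z_{\lfloor t/\varepsilon\rfloor}$.

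Theorem 4.1 of [1] concerns linear fusion in a symmetric game. For each $\rho>0$, all sufficiently small $\delta$, and every choice of $t_\varepsilon\to\infty$, it claims that, in probability as $\varepsilon\to0$:

(i) $R^{k,\varepsilon}(\cdot+t_\varepsilon)$ approaches the $\rho$-neighborhood of the negative orthant $\mathbb R_-$;

(ii) $\mathbf z^\varepsilon(\cdot+t_\varepsilon)$ approaches $\mathcal Q_\rho$.

### B. Convergence of Local and Global Behavior

**Theorem 4.1.** *Let $\rho>0$, let $t_\varepsilon\to\infty$ as $\varepsilon\to0$, and suppose that*
$$0<\delta<\widehat\delta(\rho):=\frac{\rho^2}{\rho^2+8\Delta\sum_k\mu^k}.$$
*There is $\kappa>0$ such that, for all small $\varepsilon$, with probability at least $1-e^{-\kappa/\varepsilon}$, the following hold for all $t\in[t_\varepsilon,t_\varepsilon+1/\varepsilon]$.*

*(a) Under either fusion rule, $\operatorname{dist}[R^{k,\varepsilon}(t),\mathbb R_-]\le\rho$ for every $k$.*

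*(b) Under linear fusion, $\mathbf z^\varepsilon(t)\in\mathcal Q_{\rho+\gamma\Delta}$. Moreover, the average of $G^k(\mathbf z^\varepsilon(t))$ over the agents in any connected component of the network is at most $\rho$.*

*(c) Under positive fusion, $\mathbf z^\varepsilon(t)\in\mathcal Q_\rho$.*

*Proof:* See Appendix A. ∎

Part (a) contains claim (i). Part (b) replaces claim (ii) for the original algorithm: the equilibrium inequalities hold on average within each social group, but an individual agent may have an extra gain of up to $\gamma\Delta$. Parts (a) and (c) give both original claims for positive fusion.

### C. A Counterexample

Two agents each choose one of two roads and pay the number of agents on the chosen road. They are neighbors, with coupling $c$:
$$u^1(\mathbf a)=u^2(\mathbf a)=\begin{cases}-2,&a^1=a^2,\\-1,&a^1\ne a^2,\end{cases}\qquad C=\begin{bmatrix}-c&c\\c&-c\end{bmatrix}. \tag{3}$$
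Take $0<c\le1/12$ and $\mu^1=\mu^2=\mu>2$. All assumptions of [1] hold, with $\Delta=1$ and $\gamma=c$.

**Theorem 4.2.** *In this example, use linear fusion and any $0<\delta\le1/(100\mu)$. There are integers $n_\varepsilon$ with $\varepsilon n_\varepsilon\to\infty$ such that, for every $\rho<c/4$,*
$$\lim_{\varepsilon\to0}\ \sup_{n\ge n_\varepsilon}\Pr(\mathbf z_n\in\mathcal Q_\rho)=0.$$

*Proof:* See Appendix B. ∎

Since $G$ is linear, distributions outside $\mathcal Q_{c/5}$ are bounded away from $\mathcal Q_{c/6}$. Claim (ii) therefore fails for $\rho=c/6$ and $t_\varepsilon=\varepsilon n_\varepsilon$, however small $\delta$ is. The example also shows that the term $\gamma\Delta$ in Theorem 4.1(b) cannot be reduced below $\gamma\Delta/4$.

Informally, the agents settle on different roads, and each then reports to the other that the other's road is the bad one. These reports cancel the regret that an agent accumulates by straying from her own road. She keeps straying at a frequency that does not vanish with $\delta$.

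*Remark 4.1:* The failure is not seen at short times. In a symmetric game with equal $\mu^k$, the solution of the mean equation (10) that starts at zero has $R^1=\dots=R^K$. By Lemma B.1, the sum in (9) then tends to zero in probability, uniformly on bounded intervals of $t=n\varepsilon$. Hence claim (ii) does hold in this case if $t_\varepsilon$ grows slowly enough.

## V. Summary

A quadratic inequality and one matrix identity show that regret-matching with diffusion keeps the fused regrets small. Under linear fusion these regrets can differ from the true gains from deviating, and the network can remain out of equilibrium by an amount proportional to the coupling strength. Exchanging only positive regrets removes this error.

## Appendix A: Proof of Theorem 4.1

Throughout, $\delta$ is fixed. "Bounded" and $O(\cdot)$ refer to deterministic constants independent of $n$ and $\varepsilon$.

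The fused array $\bar R$ equals $WR$ or $WR^+-(-R)^+$. In both cases,
$$|\bar R|\le|R|,\qquad \bar R\le WR^+. \tag{4}$$
Since $p^k_n\ge\delta/A$, we have $|F_n|\le B:=AU/\delta$. Hence $|R_n|\le B$ and $R_{n+1}-R_n=O(\varepsilon)$.

For a sequence $x$, define its discounted average
$$\langle x\rangle_n=\varepsilon\sum_{0\le m<n}(1-\varepsilon)^{n-1-m}x_m .$$
Call a bounded sequence $\nu_n$ *negligible* if, for every $b>0$, there is $\kappa>0$ with $\sup_n\Pr(|\nu_n|>b)\le e^{-\kappa/\varepsilon}$ for all small $\varepsilon$. The symbol $\nu_n$ denotes such a sequence and may change from line to line.

Write $x_n\simeq0$ if $x_n$ is a finite sum of bounded martingale differences, increments $H_{n+1}-H_n$ of bounded sequences, and $O(\varepsilon)$ terms. We use two elementary facts.

**(F1)** *If $x_n\simeq0$, then $\langle x\rangle_n$ is negligible.* The Azuma–Hoeffding inequality [14] states that martingale differences with $|\xi_m|\le b_m$ satisfy
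$$\Pr\Big(\Big|\sum\xi_m\Big|>b\Big)\le2\exp\Big(-\frac{b^2}{2\sum b_m^2}\Big).$$
This handles the martingale terms, because the squared weights in $\langle x\rangle_n$ sum to at most $\varepsilon$. The other terms contribute $O(\varepsilon)$, using summation by parts for the increments.

**(F2)** *If $\nu_n$ is negligible, so is $\langle\nu\rangle_n$.* Apply a union bound to the last $\lceil\varepsilon^{-2}\rceil$ terms. The earlier terms have total weight at most $e^{-1/\varepsilon}$.

### Step 1: The regrets stay in the payoff range

Write $G_n=G(\mathbf a_n)$. Given the past and $\mathbf a_n^{-k}$, the $(k,i,j)$ entries of $F_n$ and $G_n$ both have mean
$$p^k_n(i)\big[u^k(j,\mathbf a_n^{-k})-u^k(i,\mathbf a_n^{-k})\big].$$
Thus $F_n-G_n$ is a bounded martingale difference, and $N_n=\langle F-G\rangle_n$ is negligible.

The array $Y_n=R_n-N_n$ satisfies
$$Y_{n+1}=(1-\varepsilon)\big(Y_n+\varepsilon C\theta(R_n)\big)+\varepsilon G_n.$$
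Since $|C\theta(R_n)-C\theta(Y_n)|\le2|N_n|$, applying (4) to $Y_n$ gives $|Y_{n+1}|\le(1-\varepsilon)|Y_n|+\varepsilon(\Delta+2|N_n|)$. By (F2),
$$|R_n|\le\Delta+\nu_n. \tag{5}$$

### Step 2: The one-step gain telescopes

Let $P^k_R$ act on functions of the profile through the $k$th coordinate:
$$(P^k_Rf)(\mathbf a)=\sum_jP^k_R(a^k,j)\,f(j,\mathbf a^{-k}).$$
Define operators $S^k_R$ and $J^k$ in the same way from the matrices $S^k_R$ and $J$. Operators of different agents commute. The transition operator of the whole profile is $T_R=P^1_R\cdots P^K_R$.

**Lemma A.1.** *For every $k$, $\big((P^k_{R_n}-I)u^k\big)(\mathbf a_n)\simeq0$.*

*Proof:* Suppress the subscript $R$ and put $M=S^k\prod_{l\ne k}P^l$. A function $J^kf$ does not depend on $a^k$, so $(I-P^k)J^k=0$. By (1),
$$(I-T)(I-P^k)=(I-P^k)(I-T)=(I-P^k)\big(I-(1-\delta)M\big).$$
Consequently,
$$h:=(I-P^k)\big(I-(1-\delta)M\big)^{-1}u^k\quad\text{solves}\quad (T-I)h=(P^k-I)u^k. \tag{6}$$
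As $M$ is stochastic, the inverse exists and has norm at most $1/\delta$ as an operator for the maximum norm. The identity $X^{-1}-Z^{-1}=X^{-1}(Z-X)Z^{-1}$ shows that it is Lipschitz in $R$. So $h_R$ and $T_Rh_R$ are bounded and Lipschitz in $R$.

Put $H_n=h_{R_n}(\mathbf a_n)$. Then
$$\mathbb E[H_{n+1}\mid\mathbf a_0,\dots,\mathbf a_n]=(T_{R_{n+1}}h_{R_{n+1}})(\mathbf a_n)=(T_{R_n}h_{R_n})(\mathbf a_n)+O(\varepsilon).$$
By (6), the quantity in the lemma equals $H_{n+1}-H_n$, plus a bounded martingale difference, plus $O(\varepsilon)$. ∎

### Step 3: The positive regrets are small

By (2) and (4), $R_{n+1}\le(1-\varepsilon)WR_n^++\varepsilon F_n$. The matrix $W=I+O(\varepsilon)$ is doubly stochastic, so it does not increase Euclidean norms. Therefore
$$\|R_{n+1}^+\|^2\le\|(1-\varepsilon)WR_n^++\varepsilon F_n\|^2\le(1-\varepsilon)\|R_n^+\|^2+2\varepsilon R_n^+\cdot F_n+O(\varepsilon^2).$$
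Iterate, and apply (F1) to the martingale differences $R_n^+\cdot(F_n-G_n)$:
$$\|R_n^+\|^2\le2\langle R^+\cdot G\rangle_n+\nu_n. \tag{7}$$

For $i\ne j$ we have $(R^k_{ij})^+=\mu^kS^k_R(i,j)+(R^k_{ij}-\mu^k/A)^+$. At $R=R_n$ the last term is negligible, by (5) and $\mu^k>A\Delta$. Hence
$$R_n^+\cdot G_n=\sum_k\mu^k\big((S^k_{R_n}-I)u^k\big)(\mathbf a_n)+\nu_n.$$
Also, by (1),
$$(1-\delta)(S^k_R-I)u^k=(P^k_R-I)u^k+\delta(I-J^k)u^k\le(P^k_R-I)u^k+\delta\Delta.$$
Insert these two relations in (7) and use Lemma A.1, (F1) and (F2). Taking square roots gives
$$\|R_n^+\|\le r+\nu_n,\qquad r:=\Big(\frac{2\delta\Delta}{1-\delta}\sum_k\mu^k\Big)^{1/2}. \tag{8}$$
The condition $\delta<\widehat\delta(\rho)$ says exactly that $2r<\rho$.

### Step 4: From regrets to global behavior

Unrolling (2) gives $R_n=\langle F\rangle_n+(1-\varepsilon)C\langle\theta(R)\rangle_n$. Unrolling the recursion for $\mathbf z_n$ gives $G(\mathbf z_n)=\langle G\rangle_n+O(\varepsilon+e^{-n\varepsilon})$. Since $\langle F-G\rangle_n$ is negligible, we obtain, for every $\delta\in(0,1)$,
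$$G^k(\mathbf z_n)=R^k_n+\sum_{l\ne k}c_{kl}\big\langle\theta(R^k)-\theta(R^l)\big\rangle_n+\nu_n+O(e^{-n\varepsilon}). \tag{9}$$

By (5) and (8), the difference $\theta(R^k_n)-\theta(R^l_n)$ is at most $r+\nu_n$ under positive fusion, and at most $r+\Delta+\nu_n$ under linear fusion. Recall that $\sum_{l\ne k}c_{kl}\le\gamma\le1$. By (F2), up to an error $\nu_n+O(e^{-n\varepsilon})$, we have the following bounds.

- Under either rule, $\operatorname{dist}[R^k_n,\mathbb R_-]=\|(R^k_n)^+\|\le r$.
- Under linear fusion, $G^k(\mathbf z_n)\le2r+\gamma\Delta$. The average over a component is at most $r$, because the sums in (9) cancel by the symmetry of $C$.
- Under positive fusion, $G^k(\mathbf z_n)\le2r$.

The interval $[t_\varepsilon,t_\varepsilon+1/\varepsilon]$ involves $O(\varepsilon^{-2})$ indices $n$, and $e^{-n\varepsilon}\to0$ uniformly on it. By a union bound, all the errors on this interval are below $\rho-2r$, except with probability at most $e^{-\kappa/\varepsilon}$ for some $\kappa>0$. ∎

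## Appendix B: Proof of Theorem 4.2

We find a region away from equilibrium that the regrets enter much sooner than they leave it. Fusion is linear throughout.

### Step 1: The mean equation

The pairs $(R_n,\mathbf a_{n-1})$ form a time-homogeneous Markov chain with $|R_n|\le B$. Let $\sigma_R$ be the product of the invariant distributions of the matrices $P^k_R$. Let $\varphi_t$ be the flow of
$$\dot R=G(\sigma_R)-R+CR. \tag{10}$$

**Lemma B.1.** *The right side of (10) is Lipschitz. For all $t,b>0$ there is $\kappa>0$ such that, for small $\varepsilon$ and from any state $(R,\mathbf a)$ at time $n$,*
$$\Pr\Big(\max_{m\le t/\varepsilon}|R_{n+m}-\varphi_{m\varepsilon}(R)|>b\Big)\le e^{-\kappa/\varepsilon}.$$

*Proof:* By (1), $T_R=\delta^KJ^1\cdots J^K+V_R$, where $V_R\ge0$ has row sums $1-\delta^K$. The function $w_R=(I-V_R)^{-1}G$ is bounded and Lipschitz in $R$, and
$$(I-T_R)w_R=G-\delta^KJ^1\cdots J^Kw_R.$$
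The subtracted term does not depend on the profile. Integrating against $\sigma_R$ shows that it equals $G(\sigma_R)$, which is therefore Lipschitz.

The last paragraph of the proof of Lemma A.1, with $w$ in place of $h$, now gives $G_n-G(\sigma_{R_n})\simeq0$. Thus (2) is the Euler scheme for (10) with an added error $\varepsilon x_n$, where $x_n\simeq0$. By the Azuma–Hoeffding inequality and a union bound, the largest partial sum of these errors over $t/\varepsilon$ steps is negligible, uniformly in the initial state. Gronwall's inequality completes the proof. ∎

### Step 2: Two trapping regions

Now consider the game (3), and let $l=3-k$. The diagonal regrets vanish. The remaining coordinates are $\alpha_k=R^k_{lk}$ and $\beta_k=R^k_{kl}$. Agent $k$ switches to road $k$ with probability $q(\alpha_k)$, and away from it with probability $q(\beta_k)$, where
$$q(x)=\frac{1-\delta}{\mu}\big(\min\{x^+,\mu/2\}+\eta\big),\qquad \eta=\frac{\mu\delta}{2(1-\delta)}\le\frac1{100}.$$
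Under $\sigma_R$ she uses road $k$ with probability $(1+s_k)/2$, where
$$s_k=\frac{q(\alpha_k)-q(\beta_k)}{q(\alpha_k)+q(\beta_k)}.$$
This is nondecreasing in $\alpha_k$ and nonincreasing in $\beta_k$. It equals $\alpha_k/(\alpha_k+2\eta)$ when $\beta_k\le0\le\alpha_k\le1$.

Equation (10) becomes
$$\begin{aligned}\dot\alpha_k&=\tfrac12(1-s_k)s_l-(1+c)\alpha_k+c\beta_l,\\ \dot\beta_k&=-\tfrac12(1+s_k)s_l-(1+c)\beta_k+c\alpha_l.\end{aligned} \tag{11}$$
The system is invariant under exchanging the indices $1$ and $2$. It is also invariant under the *reflection* that exchanges $\alpha_k$ with $\beta_k$ for both $k$.

Define the boxes
$$\begin{aligned}\Omega_0&=\{2\eta\le\alpha_k\le1,\ -1\le\beta_k\le0,\ k=1,2\},\\ \Omega&=\Omega_0\cap\{\beta_1,\beta_2\le-\tfrac14\}.\end{aligned}$$
On $\Omega_0$ we have $\frac12\le s_k\le1$. Since $c\le\frac1{12}$, the following bounds hold there:
$$\begin{aligned}
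\alpha_k=2\eta:&\quad\dot\alpha_k\ge\tfrac18-\tfrac{13}{600}-\tfrac1{12}>0,\\
\alpha_k=1:&\quad\dot\alpha_k\le\tfrac14-1<0,\\
\beta_k=-1:&\quad\dot\beta_k\ge c>0,\\
\beta_k\ge-\tfrac14:&\quad\dot\beta_k\le-\tfrac38+\tfrac{13}{48}+\tfrac1{12}=-\tfrac1{48}.
\end{aligned}$$
So the field points strictly inward on the boundaries of both boxes, and every trajectory from $\Omega_0$ enters the interior of $\Omega$.

Let $\Omega^*$ be the reflection of $\Omega$. Let $\mathcal B$ be the open set of points whose trajectory meets the interior of $\Omega\cup\Omega^*$.

### Step 3: Trajectories outside the traps

On the invariant plane $\alpha_1=\alpha_2=\alpha$, $\beta_1=\beta_2=\beta$, write $s=s_1=s_2$. Consider the strip
$$\Sigma=\{0<\alpha<2\eta,\ -1\le\beta\le0\}$$
in this plane. There $0<s<\frac12$ and $\alpha\le4\eta s$. Hence $\dot\beta<0$ at $\beta=0$, and $\dot\beta>0$ at $\beta=-1$. The function $y=(1+c)\alpha+c\beta$ satisfies
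$$\dot y=\tfrac s2-(1+2c)\big(\tfrac{s^2}2+\alpha\big)\ge s\big[\tfrac12-\tfrac76\big(\tfrac14+\tfrac4{100}\big)\big]\ge\tfrac s8 .$$

A trajectory from $\Sigma$ has three possible outcomes.

- It reaches $\alpha=2\eta$. Then it is in $\Omega_0\subset\mathcal B$.
- It reaches $\alpha=0$. In the quadrant $\alpha,\beta\le0$ we have $s=0$, and the resulting linear flow stays in the quadrant and tends to $0$.
- It stays in $\Sigma$. Then $\int s\,dt<\infty$ because $y$ is bounded. So (11) is a stable linear system with integrable forcing, and the trajectory tends to $0$.

If $y>0$ initially, the last two outcomes are impossible, since $y$ increases in $\Sigma$. Therefore
$$\Sigma\cap\{y>0\}\subset\mathcal B. \tag{12}$$

Next we show that *every trajectory of (11) that starts outside $\mathcal B$ comes arbitrarily close to the origin.* Since $|G|\le1$ and $e^{tC}$ is stochastic, (10) gives $\limsup_{t\to\infty}|R(t)|\le1$. The limit set $\Lambda$ of the trajectory is thus a nonempty compact invariant subset of $\{|R|\le1\}$. It is disjoint from $\mathcal B$, whose complement is closed and forward invariant.

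Solutions in $\Lambda$ are bounded for all positive and negative times. For such a solution put $d=\alpha_1-\alpha_2$ and $e=\beta_1-\beta_2$. We draw three conclusions in turn.

1. The equation $\dot d+\dot e=-(1+2c)(d+e)$ forces $e=-d$.
2. Now $\dot d=-d-(s_1-s_2)/2$, and $d(s_1-s_2)\ge0$ by monotonicity. This forces $d=0$, so $\Lambda$ lies in the plane.
3. The equation $\dot\alpha+\dot\beta=-s^2-(\alpha+\beta)$ forces $\alpha+\beta\le0$.

Up to reflection, each point of $\Lambda$ therefore lies in $\Omega_0$, in $\Sigma$, or in the quadrant $\alpha,\beta\le0$. As it is not in $\mathcal B$, its trajectory tends to $0$. Hence $0\in\Lambda$.

### Step 4: Entrance and exit probabilities

*Staying in a trap.* The set $\{\varphi_t(R):R\in\Omega,\ \frac12\le t\le1\}$ is a compact subset of the interior of $\Omega$. Apply Lemma B.1 with $t=1$ and a sufficiently small $b\le\eta$. This gives $\kappa_0>0$ with the following property. From any state with $R\in\Omega$, except with probability $e^{-\kappa_0/\varepsilon}$, the next $\lfloor1/\varepsilon\rfloor$ iterates stay within $\eta$ of $\Omega$ and the last one lies in $\Omega$. The same holds for $\Omega^*$.

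*Leaving the origin.* Suppose that the profile $(2,1)$ is played $\lceil\tau/\varepsilon\rceil$ times in a row. From any state, this has probability at least $(\delta/2)^{2\lceil\tau/\varepsilon\rceil}$. After the first of these plays, (2) agrees up to $O(\varepsilon^2)$ per step with the Euler scheme for the Lipschitz system
$$\dot\alpha_k=1-(1+c)\alpha_k+c\beta_l,\qquad \dot\beta_k=-\frac{q(\alpha_k)}{1-q(\alpha_k)}-(1+c)\beta_k+c\alpha_l .$$
Its solution from $0$ stays in the plane and has initial velocity $(\dot\alpha,\dot\beta)=(1,-\delta/(2-\delta))$. At all small times $\tau>0$ it therefore lies in $\Sigma\cap\{y>0\}$.

Fix such a $\tau$ with $2\tau\log(2/\delta)<\kappa_0/4$. By (12), the point reached at time $\tau$ has a compact neighborhood $\mathcal N\subset\mathcal B$. By Gronwall's inequality, there is an open ball $\mathcal O$ about $0$ such that, for small $\varepsilon$, this run of plays takes every state with $R\in\mathcal O$ into $\mathcal N$.

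*Entering a trap.* Suppose that every trajectory from a compact set $E$ meets an open set $V$. The open sets
$$\{R:\operatorname{dist}[\varphi_t(R),V^c]>1/j\ \text{ for some }t\in[0,j]\}$$
increase with $j$ and cover $E$, so one of them contains $E$. By Lemma B.1, the algorithm then moves from $E$ into $V$ within $O(1/\varepsilon)$ steps with probability at least $\frac12$.

Apply this first with $E=\{|R|\le B\}$ and $V=\mathcal O\cup\operatorname{int}(\Omega\cup\Omega^*)$, as Step 3 permits. Apply it again with $E=\mathcal N$ and $V=\operatorname{int}(\Omega\cup\Omega^*)$. By the strong Markov property, from any state the regrets hit $\Omega\cup\Omega^*$ within $O(1/\varepsilon)$ steps with probability at least
$$\tfrac14(\delta/2)^{2\lceil\tau/\varepsilon\rceil}\ge e^{-\kappa_0/(4\varepsilon)} \tag{13}$$
for small $\varepsilon$.

*Conclusion.* Let $L=\lceil e^{\kappa_0/(2\varepsilon)}\rceil$ and $n_\varepsilon=2L+1$, and take any $n\ge n_\varepsilon$. The interval $[n-2L,n-L]$ has room for at least a constant multiple of $\varepsilon L$ attempts of the kind in (13). Since $\varepsilon Le^{-\kappa_0/(4\varepsilon)}\to\infty$, a trap is hit during this interval with probability tending to one. The regrets then remain within $\eta$ of that trap until time $n$, except with probability at most $2Le^{-\kappa_0/\varepsilon}\to0$.

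Within $\eta$ of $\Omega$ we have
$$R^1_{21}=\alpha_1\ge\eta,\qquad R^1_{21}-R^2_{21}=\alpha_1-\beta_2\ge\tfrac14 .$$
When this holds throughout $[n-L,n]$, identity (9) gives
$$G^1_{21}(\mathbf z_n)\ge\frac c4-|\nu_n|-O(e^{-\varepsilon L}).$$
For the trap $\Omega^*$, the same bound holds for $G^1_{12}(\mathbf z_n)$. All these estimates are uniform in $n\ge n_\varepsilon$. Hence $\sup_{n\ge n_\varepsilon}\Pr(\mathbf z_n\in\mathcal Q_\rho)\to0$ for every $\rho<c/4$. ∎
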